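\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\tr}{{\mathsf T}}
\newcommand{\F}{{\mathrm F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}

\title{\bfseries Minimax Identification of Linear Dynamical Systems\\ Using Any Number of Designed Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
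\maketitle

\begin{abstract}
We determine, up to universal constants, how accurately the first $T$ Markov parameters of a partially observed linear system can be learned from $N$ trajectories when both the estimator and the power-limited inputs are chosen optimally. The system may have any order and any spectral radius. With $m$ inputs and $N\ge m$ trajectories of length $T$, the normalized minimax squared error is of order $\theta e^{\theta}/(1+\theta)^{2-m/N}$, where $\theta=(m/N)\log(1+T)$. For fixed $m$ and $N$ this is $T^{m/N}/(\log T)^{1-m/N}$. The usual rate, proportional to $1/N$, is attainable if and only if $N$ is at least of order $m\log T$, whereas earlier guarantees require order $mT$ trajectories. The lower bound covers all randomized, adaptive and feedback experiments. It is attained by ordinary least squares with explicit deterministic inputs of bounded amplitude, built from logarithmic frequency sweeps. We also obtain the exact order when the trajectories are longer than $T$.
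\end{abstract}

\section{Introduction}

An experimenter who can restart a system must decide how many times to do so and which inputs to apply. We study these two choices for the linear time-invariant (LTI) system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t+Du_t+D_vv_t,\qquad x_0=0,
\end{equation}
with input $u_t\in\R^m$, output $y_t\in\R^p$, a hidden state of arbitrary dimension, and independent white Gaussian noises $w_t,v_t$. The unknowns of interest are the Markov parameters $G_0=D$ and $G_k=CA^{k-1}B$ for $1\le k<T$.

The single-trajectory guarantees of \cite{oymak,simchowitz} restrict the spectral radius of $A$. Zheng and Li \cite{zhengli} showed that restarts remove this restriction. They bound the error of ordinary least squares (OLS) on $N$ trajectories of length $T$, driven by Gaussian inputs, once $N\gtrsim mT$. The same condition appears in the least-squares analyses of \cite{sun,he}, and it carries over to learning a stabilizing controller \cite{zhang}. Yet $N=m$ trajectories already give as many measurements as there are unknowns. Zheng and Li point out this gap of a factor $T$, and they ask for minimax lower bounds in the multi-trajectory setting.

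The closest work on choosing the inputs is that of Tu, Boczar, Packard and Recht \cite{tu}. They treat single-input systems and reduce the design to minimizing the trace of an inverse Gram matrix. Under an amplitude constraint, their designs use a number of trajectories proportional to $T$. Classical design theory \cite{goodwin} convexifies the set of Gram matrices, after which the optimal squared error is proportional to $1/N$. This relaxation does not say what a given small number of trajectories can achieve. Related work studies convex relaxations of amplitude constraints \cite{manchester}, adaptive inputs for fully observed systems \cite{wagenmaker}, and regression on many passively observed trajectories \cite{many}.

\textbf{Contributions:} We find the minimax risk, optimized over all experiments and estimators, for every number of inputs, number of trajectories, horizon and trajectory length (Theorem~\ref{thm:main}). The result has two parts. First, we prove a limitation that applies to every input. With $N$ trajectories of length $T$, the error exceeds the prediction of the relaxed problem by the factor $T^{m/N}$, up to powers of the logarithm of that factor. Second, we construct inputs that meet the lower bound, including its logarithmic terms. It follows that the number of trajectories needed for the $1/N$ rate is of order $m\log T$. To our knowledge, no earlier lower bound for this problem detects a cost of using few trajectories beyond the factor $1/N$. Table~\ref{tab} gives a comparison.

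\textbf{Organization:} Section~\ref{sec:problem} defines the experiments and the risk. Section~\ref{sec:results} states the theorem and reduces it to two deterministic propositions. Section~\ref{sec:example} explains the smallest nontrivial case, and Section~\ref{sec:conclusion} concludes. The appendices prove the two propositions.

\textbf{Notation:} The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_*$, and $e_a$ is a standard basis vector. We identify a real matrix sequence with the series $g(z)=\sum_tg_tz^t$ and write $\|g\|_2^2=\sum_t\|g_t\|_\F^2$. The real Hilbert space of square-summable $\R^d$-valued power series is $\mathcal H_2^d$, and $\mathcal H_2=\mathcal H_2^1$. The mean of a function over the circle $|z|=r$ is $\M_r[\cdot]$.

\begin{table}[t]
\centering\small
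\caption{Learning $T$ Markov parameters from $N$ rollouts without a bound on the system order}\label{tab}
\begin{tabular}{lllll}
\toprule
Paper & Type & Inputs & Rollouts & Dependence of squared error on $N$\\
\midrule
This work & MIMO & Best possible & any $N$ & $\theta e^\theta/(1+\theta)^{2-m/N}$, sharp$^\dagger$\\
Zheng and Li \cite{zhengli} & MIMO & Gaussian & $N\gtrsim mT$ & $1/N$\\
He et al.\ \cite{he} & MIMO & Gaussian & $N\gtrsim mT$ & $1/N$\\
Sun et al.\ \cite{sun}$^\ddagger$ & MIMO & Gaussian & $N\gtrsim mT$ & $1/N$\\
Tu et al.\ \cite{tu}$^\S$ & SISO & Designed & $N\gtrsim T$ & $1/N$\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.95\textwidth}{\footnotesize $^\dagger$ See \eqref{eq:theta}. The risk is infinite for $N<m$. $^\ddagger$ Unregularized estimator. Their regularized estimator exploits low order. $^\S$ Designs for an amplitude constraint.}
\end{table}

\section{Problem Statement}\label{sec:problem}

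The target is $G=\begin{bmatrix}G_0&\cdots&G_{T-1}\end{bmatrix}\in\R^{p\times mT}$. Each trajectory, or \emph{rollout}, has length
\[
H=T+\ell-1,\qquad \ell\ge1 .
\]
The case $\ell=1$ is the main setting of \cite{zhengli}. Longer rollouts are discussed in the last appendix of that paper.

\subsection{Data collection via multiple rollouts}

Let $U_t\in\R^{m\times N}$ and $Y_t\in\R^{p\times N}$ collect the inputs and outputs of the $N$ rollouts at time $t<H$. The noises of different rollouts are independent. The rollouts may be run in sequence or in parallel, and each input may depend on all data recorded before it and on independent randomness. An experiment is \emph{admissible} if, on every system under consideration,
\begin{equation}\label{eq:power}
\E\|U_t\|_\F^2\le mN\sigma_u^2\qquad(0\le t<H).
\end{equation}
This includes Gaussian inputs of covariance $\sigma_u^2I$, and all inputs whose entries are bounded by $\sigma_u$.

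The output of a rollout is the convolution of its input with the Markov parameters, plus the response to the noises. Let $\mathcal S(\sigma)$ be the class of systems \eqref{eq:sys} for which this noise response, stacked into a vector in $\R^{pH}$, has covariance at most $\sigma^2I$. The minimax risk is
\[
\mathcal R=\inf_{\text{admissible experiments}}\ \inf_{\hat G}\ \sup_{\mathcal S(\sigma)}\ \E\|\hat G-G\|_\F^2 .
\]

\subsection{Least-squares procedure}

Let $\mathbf U\in\R^{mH\times NH}$ be the upper-triangular block Toeplitz matrix with blocks $\mathbf U_{jt}=U_{t-j}$. Then
\[
Y:=\begin{bmatrix}Y_0&\cdots&Y_{H-1}\end{bmatrix}=\begin{bmatrix}G_0&\cdots&G_{H-1}\end{bmatrix}\mathbf U+\text{noise},
\]
and the OLS estimate consists of the first $T$ blocks of $Y\mathbf U^\dagger$. Define
\[
V(U)=\sum_{a=1}^{mT}\min\{\|x\|^2:\mathbf Ux=e_a\},\qquad
V_\epsilon(U)=\sum_{a=1}^{mT}e_a^\tr(\mathbf U\mathbf U^\tr+\epsilon I)^{-1}e_a ,
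\]
with $\min\emptyset=\infty$. By the singular value decomposition, $V_\epsilon(U)$ increases to $V(U)$ as $\epsilon\downarrow0$. When $V(U)$ is finite, the minimizers are $\mathbf U^\dagger e_a$. Hence, for inputs independent of the noise, OLS satisfies
\begin{equation}\label{eq:ols}
\E\|\hat G-G\|_\F^2\le p\sigma^2\,\E V(U)\qquad\text{on }\mathcal S(\sigma).
\end{equation}

We work with a polynomial form of $V$. Put $U(z)=\sum_{t<H}U_tz^t$. If $g_t=x_{H-1-t}$ is the time reversal of $x$, then block $j$ of $\mathbf Ux$ is the coefficient of $z^{H-1-j}$ in $Ug$. Therefore
\begin{equation}\label{eq:bezout}
V(U)=\sum_{k=\ell-1}^{H-1}\min\big\{\|g\|_2^2:\ Ug\equiv z^kI_m \bmod z^H\big\},
\end{equation}
where $g$ ranges over $N\times m$ power series.

\begin{remark}[Process noise]
If $w_t=0$ and $v_t\sim\mathcal N(0,\sigma_v^2I)$, one may take $\sigma=\sigma_v\|D_v\|$ for any $A$. Process noise enters our results only through $\sigma$. When it excites unstable modes, $\sigma$ grows exponentially with $H$, as does the corresponding constant in \cite{zhengli}.
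\end{remark}

\section{Results on Learning Markov Parameters}\label{sec:results}

\subsection{The minimax error}

Set
\begin{equation}\label{eq:theta}
\tau=1+\frac T\ell,\qquad \theta=\frac mN\log\tau,\qquad f=\frac{\theta\,e^{\theta}}{(1+\theta)^{2-m/N}} .
\end{equation}

\begin{theorem}\label{thm:main}
Let $m,p,N,T,\ell$ be any positive integers. If $N<m$, then $\mathcal R=\infty$. If $N\ge m$, then
\[
\mathcal R\asymp\frac{p\sigma^2}{\sigma_u^2}\,f
\asymp\frac{p\sigma^2}{\sigma_u^2}\times
\begin{cases}
\dfrac{\tau^{m/N}}{\big(\frac mN\log\tau\big)^{1-m/N}},& N\le m\log\tau,\\[3ex]
\dfrac{m\log\tau}{N},& N\ge m\log\tau .
\end{cases}
\]
The upper bound is attained by OLS with open-loop inputs. For $\ell=1$ these inputs are deterministic and all their entries lie in $[-\sigma_u,\sigma_u]$.
\end{theorem}

The theorem has several consequences.
\begin{itemize}
\item \textit{Number of rollouts.} The diagonal of the Gram matrix gives the elementary lower bound $\theta$ on the normalized risk. This bound is attainable up to a constant exactly when $N\ge m$ and $N\gtrsim m\log\tau$. For $\ell=1$ and any fixed $N$, the error grows as a power of $T$ under every input.

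\item \textit{Feedback and amplitude limits.} Adaptivity and feedback improve the worst-case error by at most a universal factor. For $\ell=1$, the same is true of randomization, and of relaxing a hard amplitude bound to the average power bound \eqref{eq:power}.

\item \textit{Length versus restarts.} The horizon and the rollout length enter only through $T/\ell$. For $\ell\le T$, doubling $\ell$ reduces the threshold $m\log\tau$ by order $m$ rollouts.

\item \textit{Spectral norm.} For the loss $\|\hat G-G\|^2$ used in \cite{zhengli}, the minimax risk lies between $\mathcal R/p$ and $\mathcal R$. Its dependence on $m,N,T,\ell$ is thus the same for each fixed $p$.
\end{itemize}

Since $\theta e^\theta/(1+\theta)^2\le f\le\theta e^\theta$, the theorem gives $\log(1+\sigma_u^2\mathcal R/(p\sigma^2))\asymp\theta$ for $N\ge m$. Solving for $N$ yields the following statement.

\begin{corollary}[Rollout complexity]
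For every $\varepsilon>0$, the least $N$ for which $\mathcal R\le\varepsilon p\sigma^2/\sigma_u^2$ is of order
\[
m\left(1+\frac{\log(1+T/\ell)}{\log(1+\varepsilon)}\right).
\]
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}

The theorem rests on two deterministic statements about $V$. They are proved in Appendices~\ref{app:lower} and~\ref{app:upper}.

\begin{proposition}\label{prop:lower}
There is a universal $\theta_0\ge2$ with the following property. If $N\ge m$, $\theta\ge\theta_0$ and
\begin{equation}\label{eq:energy}
\sum_{t<H}e^{-t/\ell}\|U_t\|_\F^2\le8mN\ell,\qquad
\sum_{t<H}\frac{\|U_t\|_\F^2}{\ell+t}\le8mN\log\tau,
\end{equation}
then $V(U)\gtrsim e^\theta\theta^{m/N-1}$.
\end{proposition}

\begin{proposition}\label{prop:upper}
If $\ell=1$ and $N\ge m$, there is an input $U$ with all entries in $[-1,1]$ and $V(U)\lesssim f$.
\end{proposition}

The equations in \eqref{eq:bezout} are B\'ezout equations of the kind studied in the corona problem \cite{garnett}. To prove Proposition~\ref{prop:lower}, we follow their solutions along $k=2\ell,4\ell,8\ell,\dots$ and on circles approaching $|z|=1$. Subharmonicity shows that a certain volume spanned by the solutions cannot shrink much. Since there are only $N$ dimensions to carry this volume, the solutions cannot all be small. The use of a log-determinant as a potential is borrowed from online regression \cite{azoury}.

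The inputs in Proposition~\ref{prop:upper} are frequency sweeps. Shaping the group delay to keep a signal's amplitude low goes back to Schroeder \cite{schroeder}, and our logarithmic sweeps resemble the Hardy--Littlewood series $\sum_te^{\ii ct\log t}z^t$ \cite[Ch.~V]{zygmund}. We share the sweeps among the inputs by a cyclic form of McNaughton's wrap-around rule \cite{mcnaughton}.

We now deduce the theorem. By scaling, assume $\sigma=\sigma_u=1$.

\emph{Lower bound.} We use the standard Gaussian-prior reduction, as in \cite{many}. Take no process noise and standard white output noise. Give the entries of $G_0,\dots,G_{H-1}$ independent $\mathcal N(0,1/\epsilon)$ priors. Every such sequence is realized by a system in $\mathcal S(1)$. The rule that selects the inputs contributes a factor to the likelihood that does not depend on the system. Each row of the parameter therefore has posterior covariance $(\mathbf U\mathbf U^\tr+\epsilon I)^{-1}$, even for an adaptive experiment. So every estimator has worst-case risk at least $p\,\E V_\epsilon(U)$, where the expectation includes the prior and \eqref{eq:power} still holds.

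For a positive definite matrix $S$ we have $(S^{-1})_{aa}\ge1/S_{aa}$. Diagonal block $j$ of $\mathbf U\mathbf U^\tr$ has expected trace at most $mN(H-j)$. Jensen's inequality gives
\[
\E V_\epsilon(U)\ge\sum_{k=\ell}^{H}\frac m{Nk+\epsilon}.
\]
Letting $\epsilon\downarrow0$ gives $\mathcal R\ge p\theta$. This suffices when $N\ge m$ and $\theta\le\theta_0$.

Let $N\ge m$ and $\theta>\theta_0$. We have $\sum_te^{-t/\ell}\le2\ell$ and $\sum_{t<H}(\ell+t)^{-1}\le2\log\tau$. By Markov's inequality, $U$ lies in the compact set defined by \eqref{eq:energy} with probability at least $1/2$. On this set $V>cf$ for a universal $c>0$, by Proposition~\ref{prop:lower}. The open sets $\{V_\epsilon>cf\}$ increase as $\epsilon\downarrow0$ and cover the compact set, so one of them covers it. That value of $\epsilon$ gives $\mathcal R\ge cpf/2$.

If $N<m$, then $\det(Ug)=0$ for every $g$, so no congruence in \eqref{eq:bezout} is solvable and $V\equiv\infty$. The same compactness argument on $\{\|U\|_2^2\le2mNH\}$ gives $\mathcal R=\infty$.

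\emph{Upper bound.} For $\ell=1$, combine Proposition~\ref{prop:upper} with \eqref{eq:ols}. For $\ell>1$, let $U^\circ$ be the input of Proposition~\ref{prop:upper} for the horizon $T^\circ=\lceil H/\ell\rceil$. Draw $d$ uniformly from $\{0,\dots,\ell-1\}$ and apply
\[
U(z)=\sqrt\ell\,z^dU^\circ(z^\ell).
\]
Each entry has second moment at most one at each time, so the experiment is admissible. For $\ell-1\le k<H$, write $k-d=\ell k'+k''$ with $0\le k''<\ell$. If $g^\circ$ solves the congruence of index $k'$ for $U^\circ$, then $z^{k''}g^\circ(z^\ell)/\sqrt\ell$ solves that of index $k$ for $U$. Each $k'$ occurs at most $\min(\ell,T)$ times. Hence $V(U)\le\min(1,T/\ell)V(U^\circ)$.

If $T\ge\ell$, then $2\le\tau\le1+T^\circ\le3\tau$, so $V(U^\circ)\lesssim f$. If $T<\ell$, then $T^\circ\le2$, so $V(U)\lesssim mT/(N\ell)\asymp f$. \qed

\section{An Example}\label{sec:example}

Let $m=\ell=1$. The normalized risks for one, two and three rollouts are of order
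\[
T,\qquad \frac{T^{1/2}}{(\log T)^{1/2}},\qquad \frac{T^{1/3}}{(\log T)^{2/3}} .
\]
We describe informally where the second rate comes from.

A unit impulse measures every Markov parameter with variance one. A flat-spectrum signal of length $K$ and bounded amplitude has power gain of order $K$, but it reveals little about the last $K$ parameters. Using the impulse in one rollout and this signal in the other gives an error of order $K+T/K$, which is at best $\sqrt T$.

The optimal design has the form $U=(1+q_1,\ q_0)$, up to a constant factor and a rotation. The impulse and a flat-spectrum sweep $q_1$ of length about $s=\sqrt{T\log T}$ share the first rollout. The second rollout carries a logarithmic sweep $q_0$, which is used to cancel the response to $q_1$ and so uncover the response to the impulse. The sweep $q_0$ spreads the band of frequencies over order $\log T$ octaves of time. Its power gain at each frequency therefore exceeds its delay there by a factor $\log T$. The error becomes $s/\log T+T/s\asymp\sqrt{T/\log T}$.

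This design spends only $O(\sqrt{T\log T})$ of the available energy $2T$. By the lower bound, spending the rest cannot improve the order of the error.

\section{Conclusions}\label{sec:conclusion}

We have determined the order of the minimax error for learning Markov parameters from any number of rollouts, optimized over all power-limited experiments. Order $m\log(1+T/\ell)$ rollouts, and at least $m$, are necessary and sufficient for the $1/N$ rate. Below that threshold the error grows as a power of $T/\ell$.

We have not optimized the universal constants, and the result is a worst case over systems of unrestricted order. A bound on the order, or a model of the process noise finer than the covariance bound $\sigma^2I$, leads to a different minimax problem. The rate under a hard amplitude bound when $\ell>1$ also remains open.

\appendix
\vspace{6mm}
\noindent\textbf{\Large Appendix}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

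We use three standard facts.
\begin{enumerate}
\item[(F1)] If $P$ is a nonzero finite sum of squared moduli of polynomials, then $\log P$ is subharmonic. Hence $\M_r[\log P]$ is a nondecreasing convex function of $\log r$ \cite{ransford}.
\item[(F2)] The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality) \cite{horn}.
\item[(F3)] A positive definite $2\times2$ block matrix $S$ satisfies $\det S_{11}=\det S\,\det\big((S^{-1})_{22}\big)$ (Jacobi's identity) \cite{horn}.
\end{enumerate}

Write $V=V(U)$. Since $e^\theta\le\tau$, we may assume $V\le\tau$. Taking $\theta_0$ large makes $\tau$ large. Note that $\ell\tau/2\le H\le\ell\tau$.

\subsection{Two technical lemmas}

The first lemma finds $m$ directions, at each frequency, in which all the solutions are small. Its proof uses the wandering-subspace argument of \cite{halmos}.

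\begin{lemma}\label{lem:wander}
There are an integer $h\in(H/2,H]$, polynomials $g_k$ of size $N\times m$ for $k\ge\ell-1$, and a polynomial $\Xi$ of size $N\times m$ such that:
\begin{enumerate}
\item[(a)] $Ug_k\equiv z^kI\bmod z^h$, the norms $\|g_k\|_2$ are nonincreasing in $k$, and $\sum_k\|g_k\|_2^2\le V$;
\item[(b)] $\Xi^*\Xi=I$ on the unit circle, and $\M_1[\|\Xi^*g_k\|_\F^2]\le2V/H$ for every $k\ge\ell-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $h\le H$, let $\cN_h=\{g\in\mathcal H_2^N:Ug\equiv0\bmod z^h\}$. Let $g_k^h$ be the minimum-norm solution of $Ug\equiv z^kI\bmod z^h$. It exists for $k\ge\ell-1$ because $V<\infty$, and it is zero for $k\ge h$. Its columns are orthogonal to $\cN_h\supset z^h\mathcal H_2^N$, so it is a polynomial.

The sums $V^h=\sum_{k\ge\ell-1}\|g_k^h\|_2^2$ are nondecreasing in $h$, and $V^H=V$. Choose $h\in(H/2,H]$ with $V^h-V^{h-1}\le2V/H$, and put $g_k=g_k^h$. Since $zg_k$ solves the congruence of index $k+1$, part (a) follows.

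Consider the map from $\cN_{h-1}$ to $\R^m$ that sends $g$ to the coefficient of $z^{h-1}$ in $Ug$. Its kernel is $\cN_h$. It is onto, as the columns of $g_{h-1}$ show. Let the $m$ columns of $\Xi$ be an orthonormal basis of $\cN_{h-1}\ominus\cN_h$. For $j\ge1$ the columns of $z^j\Xi$ lie in $\cN_h$, so they are orthogonal to those of $\Xi$ and of $g_k$. In particular, $\Xi^*\Xi=I$ on the circle, and the Fourier coefficients of $\Xi^*g_k$ with positive index vanish.

For $j\ge0$ the columns of $z^jg_k-g_{k+j}$ lie in $\cN_h$. The Fourier coefficient of $\Xi^*g_k$ with index $-j$ is therefore $\M_1[\Xi^*g_{k+j}]$. Also, $g_k^{h-1}$ is the projection of $g_k$ onto $\cN_{h-1}^\perp$, so $\|\M_1[\Xi^*g_k]\|_\F^2=\|g_k\|_2^2-\|g_k^{h-1}\|_2^2$. Parseval's identity now gives $\M_1[\|\Xi^*g_k\|_\F^2]\le V^h-V^{h-1}$.
\end{proof}

For a complex matrix $W\succ0$ and a matrix $\Gamma$ with $m$ independent columns, define
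\begin{equation}\label{eq:psi}
\Psi(W,\Gamma)=\det W\,\det(\Gamma^*W^{-1}\Gamma)=\lim_{x\to\infty}x^{-m}\det(W+x\Gamma\Gamma^*).
\end{equation}
The expression under the limit is at least $\Psi(W,\Gamma)$ for every $x>0$. The second lemma bounds the effect of replacing one right inverse of a matrix by another. The bound is in terms of the gain from adding their difference to $W$.

\begin{lemma}\label{lem:switch}
Let $X\Gamma=X\Gamma'=I_m$ and $\Delta=\Gamma'-\Gamma$. Let $W\succ0$, $\lambda>0$, and $\tilde W\succeq W^+:=W+\lambda\Delta\Delta^*$. Put
\[
\gamma=\log\frac{\Psi(W^+,\Gamma)}{\Psi(W,\Gamma)}\ge0,\qquad \upsilon^2=\frac{\Tr(X\tilde WX^*)}\lambda .
\]
Then $|\log\Psi(\tilde W,\Gamma')-\log\Psi(\tilde W,\Gamma)|\le\gamma/3+6\upsilon^2$.
\end{lemma}

\begin{proof}
For $x>0$,
\begin{align*}
\log\frac{\det(W^++x\Gamma\Gamma^*)}{\det(W+x\Gamma\Gamma^*)}
&=-\log\det\big(I-\lambda\Delta^*(W^++x\Gamma\Gamma^*)^{-1}\Delta\big)\\
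&\ge\lambda\Tr\big(\Delta^*(\tilde W+x\Gamma\Gamma^*)^{-1}\Delta\big).
\end{align*}
Multiply $\Gamma,\Gamma'$ on the left by $\sqrt\lambda\,\tilde W^{-1/2}$, and multiply $X$ on the right by the inverse of this matrix. This reduces us to $\tilde W=I$ and $\lambda=1$. Then $\|\Delta\|\le1$ and $\|X\|_\F=\upsilon$. Let $Q$ and $Q'$ be the orthogonal projections onto the complements of the ranges of $\Gamma$ and $\Gamma'$. Letting $x\to\infty$ above gives $\|Q\Delta\|_\F^2\le\gamma$.

Since $X\Delta=0$, the matrix $L=I+\Delta X$ has determinant one and inverse $I-\Delta X$. Moreover $\Gamma'=L\Gamma$. Apply (F3) to $L^*L$, split along the range of $\Gamma$ and its complement. It shows that $\det(\Gamma'^*\Gamma')/\det(\Gamma^*\Gamma)$ is the determinant of the compression of $L^{-1}L^{-*}$ to the range of $Q$. The inequality $\log\det S\le\Tr(S-I)$ gives
\[
\log\frac{\det(\Gamma'^*\Gamma')}{\det(\Gamma^*\Gamma)}
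\le-2\,\mathrm{Re}\Tr(Q\Delta X)+\|Q\Delta X\|_\F^2
\le2\upsilon\|Q\Delta\|_\F+\upsilon^2 .
\]
By symmetry, the negative of the left side is at most $2\upsilon\|Q'\Delta\|_\F+\upsilon^2$.

Write $\Delta=\Gamma Z+Q\Delta$. Applying $X$ gives $Z=-XQ\Delta$, so $\|Z\|_\F\le\upsilon$. Since $Q'\Gamma=-Q'\Delta$, we have $Q'\Delta=-Q'\Delta Z+Q'Q\Delta$. Thus $\|Q'\Delta\|_\F\le\upsilon+\sqrt\gamma$. Both bounds are at most $2\upsilon\sqrt\gamma+3\upsilon^2\le\gamma/3+6\upsilon^2$.
\end{proof}

\subsection{Scales and exact identities}

Take $h,g_k,\Xi$ from Lemma~\ref{lem:wander}. Define
\[
k_j=2^{j+1}\ell,\qquad r_j=e^{-1/k_j},\qquad \lambda_j=k_j\,m\log\tau=k_jN\theta .
\]
Let $J\ge1$ be the largest index with $k_J\le H/(10\log\tau)$. Monotonicity of $\|g_k\|_2$ gives $\sum_jk_j\|g_{k_j}\|_2^2\le2V$. Hence
\begin{equation}\label{eq:weights}
\lambda_J\ge\frac{m\ell\tau}{40},\qquad \sum_{j\le J}\lambda_j\le\frac{mH}5,\qquad \sum_{j\le J}\lambda_j\|g_{k_j}\|_2^2\le2N\theta V .
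\end{equation}

We add $m$ coordinates to turn the congruences into identities. With $\Lambda^2=N\ell\tau^{10}$, let
\[
\bar U=\begin{bmatrix}U&\Lambda z^hI_m\end{bmatrix},\qquad
\bar g_j=\begin{bmatrix}g_{k_j}\\ \Lambda^{-1}z^{-h}(z^{k_j}I-Ug_{k_j})\end{bmatrix},\qquad
\Gamma_j=z^{-k_j}\bar g_j .
\]
Each $\bar g_j$ is a polynomial, and $\bar U\Gamma_j=I$ for $z\ne0$. Put $E_j=\M_{r_j}[\|\bar U\|_\F^2]$, which is nondecreasing in $j$. For $j\le J$ we have $r_j^{2h}\le\tau^{-10}$, so the added block contributes at most $mN\ell$ to $E_j$. Using \eqref{eq:energy} and $\sum_jk_j^{-1}e^{-2t/k_j}\lesssim1/(\ell+t)$, we get
\begin{equation}\label{eq:E}
E_0\lesssim mN\ell,\qquad \sum_{j\le J}\frac{E_j}{\lambda_j}\lesssim N .
\end{equation}

Define the polynomials $P_i=\bar g_{i+1}-z^{k_i}\bar g_i=z^{k_{i+1}}(\Gamma_{i+1}-\Gamma_i)$, and set
\[
W_j=I+\sum_{i<j}\lambda_iP_iP_i^*,\qquad \varphi_{j,i}(r)=\M_r[\log\Psi(W_j,\Gamma_i)] .
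\]
Since $\bar UP_i=0$, we have $\bar UW_j\bar U^*=\bar U\bar U^*$.

By the Cauchy--Binet formula and \eqref{eq:psi}, $\Psi(W_j,\bar g_i)=|z|^{2mk_i}\Psi(W_j,\Gamma_i)$ is a sum of squared moduli of polynomials. These are the maximal minors of $[\,\bar g_i,\ I,\ \sqrt{\lambda_0}P_0,\dots,\sqrt{\lambda_{j-1}}P_{j-1}]$ that use all columns of $\bar g_i$. By (F1), $\varphi_{j,i}$ is convex in $\log r$, and
\begin{equation}\label{eq:slope}
\varphi_{j,i}(r')\ge\varphi_{j,i}(r)-2mk_i\log(r'/r)\qquad(r'\ge r).
\end{equation}

\subsection{The potential decreases by at most $O(N)$}

For $i<J$, let
\[
\gamma_i=\max_{r\in\{r_i,r_{i+1}\}}\big(\varphi_{i+1,i}(r)-\varphi_{i,i}(r)\big),\qquad
\epsilon_i=\frac{\gamma_i}3+\frac{6e^4E_{i+1}}{\lambda_i}.
\]
On these two circles, apply Lemma~\ref{lem:switch} pointwise with $X=\bar U$, $\Gamma=\Gamma_i$, $\Gamma'=\Gamma_{i+1}$, $W=W_i$, $\tilde W=W_j$, and $\lambda=\lambda_i|z|^{2k_{i+1}}\ge e^{-4}\lambda_i$. Averaging gives
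\begin{equation}\label{eq:switch}
|\varphi_{j,i+1}(r)-\varphi_{j,i}(r)|\le\epsilon_i\qquad\big(i<j\le J,\ r\in\{r_i,r_{i+1}\}\big).
\end{equation}

Let $d_{j,i}=\varphi_{j,i}(r_{i+1})-\varphi_{j,i}(r_i)$. By \eqref{eq:slope}, $d_{j,0}\ge-m$. Each interval $[\log r_{i+1},\log r_{i+2}]$ is half as long as the preceding one. For $i<j$, convexity and \eqref{eq:switch} therefore give
\[
d_{j,i+1}\ge\tfrac12\big(\varphi_{j,i+1}(r_{i+1})-\varphi_{j,i+1}(r_i)\big)\ge\tfrac12d_{j,i}-\epsilon_i .
\]
Thus $d_{j,i}\ge-\eta_i$ for all $i\le j$, where $\eta_0=m$ and $\eta_{i+1}=\eta_i/2+\epsilon_i$. These numbers satisfy $\sum_{i<J}\eta_i\le2m+2\sum_{i<J}\epsilon_i$.

To pass from $\varphi_{j,j}(r_j)$ to $\varphi_{j+1,j}(r_{j+1})$, we may change the first index either before or after changing the radius. Choose the order that realizes the maximum in $\gamma_j$. In both orders the change of radius loses at most $\eta_j$. One more use of \eqref{eq:switch} gives
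\[
\varphi_{j+1,j+1}(r_{j+1})\ge\varphi_{j,j}(r_j)+\gamma_j-\eta_j-\epsilon_j .
\]
Sum over $j<J$, and use \eqref{eq:slope} to move from $r_J$ to $1$. By \eqref{eq:E},
\[
\varphi_{J,J}(1)\ge\varphi_{0,0}(r_0)-4m-\sum_{j<J}(3\epsilon_j-\gamma_j)\ge\varphi_{0,0}(r_0)-O(N).
\]

From $\bar U\Gamma_0=I$ we get $\det(\Gamma_0^*\Gamma_0)\ge1/\det(\bar U\bar U^*)$. The arithmetic--geometric mean inequality and Jensen's inequality then give $\varphi_{0,0}(r_0)\ge-m\log(E_0/m)$. Combining this with \eqref{eq:weights}, \eqref{eq:E} and $m\log(N/m)\le N$, we obtain
\begin{equation}\label{eq:below}
m\log\lambda_J+\varphi_{J,J}(1)\ge m\log\tau-O(N).
\end{equation}

\subsection{An upper bound on the potential}

On the unit circle, $P_iP_i^*\preceq2\bar g_i\bar g_i^*+2\bar g_{i+1}\bar g_{i+1}^*$. Therefore
\[
\lambda_J^m\Psi(W_J,\Gamma_J)\le\det(W_J+\lambda_J\bar g_J\bar g_J^*)\le\det S,\qquad S=I+3\sum_{j\le J}\lambda_j\bar g_j\bar g_j^* .
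\]
At each point of the circle, split $\mathbb C^{N+m}$ into the range of $\Xi$, its orthogonal complement in $\mathbb C^N$, and the $m$ added coordinates. Let $S_1,S_2,S_3$ be the corresponding diagonal blocks of $S$.

We bound the first two determinants by their traces, using Jensen's inequality, Lemma~\ref{lem:wander}(b) and \eqref{eq:weights}:
\begin{align*}
\M_1[\log\det S_1]&\le m\log(1+2V),\\
\M_1[\log\det S_2]&\le(N-m)\log\Big(1+\frac{6N\theta V}{N-m}\Big)\le(N-m)\log(1+6\theta V)+m .
\end{align*}
The second block is absent when $N=m$.

The third block is $S_3=I+RR^*$, where $R=\sqrt3\,\Lambda^{-1}\big[\sqrt{\lambda_j}(z^{k_j}I-Ug_{k_j})\big]_{j\le J}$ is a block row. Since $\log(1+x^2)\le x$ for $x\ge0$, we have $\log\det S_3\le\|R\|_*$. The nuclear norm of a product is at most the product of the Frobenius norms, so
\[
\M_1[\log\det S_3]\le\frac{\sqrt3}\Lambda\Big(m\sqrt{mH/5}+\|U\|_2\sqrt{2N\theta V}\Big)\lesssim m .
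\]
Here we used $\|U\|_2^2\lesssim mN\ell\tau^2$, which follows from \eqref{eq:energy}, and $N\theta V\le m\tau^2$.

By (F2), the sum of these three bounds is at least the left side of \eqref{eq:below}. Since $\theta\ge1$,
\[
m\log\tau\le N\log(1+6V)+(N-m)\log\theta+O(N).
\]
That is, $1+6V\gtrsim e^\theta\theta^{m/N-1}$. The right side is at least $e^\theta/\theta$, so the additive $1$ can be dropped when $\theta_0$ is large enough. \qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Here $H=T$ and $\tau=T+1$. Our inputs are power series. Truncating them after $T$ terms does not affect \eqref{eq:bezout}. Multiplying an input on either side by a constant orthogonal matrix does not change $V$. Frequencies are written $z=e^{\ii\omega}$ with $|\omega|\le\pi$.

For a finite Blaschke product $\cB$, the modulus $|\cB'|$ on the circle is the derivative of its phase. Every orthonormal basis of the model space $\mathcal H_2\ominus\cB\mathcal H_2$ satisfies $\sum_x|x(z)|^2=|\cB'(z)|$ on the circle \cite{heuberger}.

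We also use van der Corput's estimate \cite[Ch.~VIII, \S1.2]{stein}. For an absolutely continuous function $\alpha$ and a smooth real phase $\Phi$ on an interval,
\begin{equation}\label{eq:vdc}
\Big|\int\alpha e^{\ii\Phi}\Big|\lesssim\mu^{-1}\Big(\sup|\alpha|+\int|\alpha'|\Big),
\end{equation}
provided that either $|\Phi''|\ge\mu^2$, or $\Phi'$ is monotone and $|\Phi'|\ge\mu$.

\subsection{Frequency sweeps of bounded amplitude}

\begin{lemma}\label{lem:sweeps}
Let $s$ exceed a universal constant, let $b\ge1$ be an integer, and put $\beta=(\log s)/100$. There are finite Blaschke products $\cB_0,\dots,\cB_b$, each dividing the next, and a bounded analytic function $\phi$ with bounded analytic inverse, all with real coefficients, such that on the circle
\[
|\phi|^2=e^{\beta|\omega|},\qquad |\cB_j'|\lesssim s^{j+1/2}e^{\beta|\omega|}.
\]
Moreover, the coefficients of
\[
q_j=\sqrt{\beta s^{j+1/2}}\;\phi\,\cB_j\quad(j<b),\qquad q_b=s^{b/2}\cB_b
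\]
satisfy $\sum_{j\le b}|q_{j,t}|\lesssim1$ for every time $t$.
\end{lemma}

\begin{proof}
Set $(K_j,\beta_j)=(s^{j+1/2},\beta)$ for $j<b$, and $(K_b,\beta_b)=(s^b,1)$. For large $s$,
\begin{equation}\label{eq:range}
\beta_j\ge1,\qquad\beta_je^{\pi\beta_j}\le K_j^{1/10}.
\end{equation}
Let $\kappa_j(\omega)=K_je^{\beta_j|\omega|}$, extended periodically, and let $\delta_j=K_j^{-3/5}$.

\emph{Step 1: a prescribed group delay.} Fix $j$ and omit it from the notation. Choose $\chi\in[1,2]$ so that the measure $\chi\kappa\,d\omega/2\pi$ gives integer mass to $[0,\pi]$. Cut this interval into cells of mass one. Each cell has length at most $2\pi/K$. For each cell, with centroid $\omega_l$, place zeros at $(1-\delta)e^{\pm\ii\omega_l}$.

Let $\vartheta$ be the phase of the resulting real Blaschke product. Then $\vartheta'(\omega)=\sum_{l,\pm}\mathcal P(\omega\mp\omega_l)$, where $\mathcal P$ is the Poisson kernel of radius $1-\delta$. By Taylor's formula, the value of a function $F$ at the centroid of a cell differs from its mean there by at most the cell length times $\int_{\text{cell}}|F''|$. Since $\int|\mathcal P''|\lesssim\delta^{-2}$ and $\int|\mathcal P'''|\lesssim\delta^{-3}$,
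\[
\vartheta'=\chi\,\mathcal P*\kappa+O(K^{1/5}),\qquad \vartheta''=\chi\,\mathcal P*\kappa'+O(K^{4/5}),
\]
where convolution is with respect to $d\omega/2\pi$.

The function $\kappa$ changes by at most a factor $e$ over a distance $1/\beta$. The mass of $\mathcal P$ beyond that distance is $O(\delta\beta)$. So \eqref{eq:range} gives $K\le\mathcal P*\kappa\lesssim\kappa$. Next, $\kappa'$ is odd, so for $\omega\in[0,\pi]$,
\[
\mathcal P*\kappa'(\omega)=\frac1{2\pi}\int_0^\pi\big(\mathcal P(\omega-x)-\mathcal P(\omega+x)\big)\beta\kappa(x)\,dx .
\]
The integrand is nonnegative. If $\omega\in[\delta,\pi-\delta]$ and $|x-\omega|\le\delta/2$, the difference of kernels is at least $\mathcal P(\delta/2)-\mathcal P(3\delta/2)\gtrsim1/\delta$. Hence $\mathcal P*\kappa'\gtrsim\beta\kappa$ on $[\delta,\pi-\delta]$.

Let $\cB_j$ be the product of the Blaschke products constructed for the indices $0,\dots,j$, and let $\Theta_j$ be its phase. The $K_j$ grow by a factor of at least $\sqrt s$. Summing the estimates above gives, for large $s$,
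\begin{equation}\label{eq:phase}
K_j/2\le\Theta_j'\lesssim\kappa_j\ \text{ everywhere},\qquad \Theta_j''\gtrsim\beta_j\kappa_j\ \text{ on }[\delta_j,\pi-\delta_j].
\end{equation}
This proves the bound on $|\cB_j'|$.

\emph{Step 2: the coefficients.} Let $\phi=e^{\beta\psi}$, where $\psi(z)=\frac\pi4-\frac2\pi\sum_{k\text{ odd}}z^k/k^2$. On the circle, $\mathrm{Re}\,\psi=|\omega|/2$, and $\psi$ is absolutely continuous with a square-integrable derivative.

Fix $j$ again, and put $\alpha=q_j/\cB_j$. Then $|\alpha|^2\le\beta_j\kappa_j\le K_j^{11/10}$ and $|\alpha'|\le\beta_j|\psi'||\alpha|$. With $\Phi=\Theta_j-t\omega$,
\[
q_{j,t}=\frac1\pi\,\mathrm{Re}\int_0^\pi\alpha e^{\ii\Phi}\,d\omega .
\]
The two end intervals of length $\delta_j$ contribute $O(K_j^{-1/20})$. On the remaining interval $\Phi'$ is increasing. Let $\omega_0$ minimize $|\Phi'|$ there.

On the part where $|\omega-\omega_0|\le\beta_j^{-2}$, the function $\kappa_j$ is constant up to a bounded factor. By Cauchy--Schwarz, $\int\beta_j|\psi'|\lesssim1$ on this part. The second-derivative case of \eqref{eq:vdc} bounds its contribution by $O(1)$. Elsewhere, \eqref{eq:phase} gives $|\Phi'|\gtrsim K_j/\beta_j$. The first-derivative case bounds that contribution by $O(\beta_j^2K_j^{-9/20})=O(K_j^{-1/20})$. Thus $|q_{j,t}|\lesssim1$.

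Finally, let $j<b$, and suppose that $t$ lies outside the window $[K_j/4,\,2\max\Theta_j']$. Then $|\Phi'|\ge K_j/4$ everywhere, so the first-derivative case applies on all of $[\delta_j,\pi-\delta_j]$. It gives $|q_{j,t}|\lesssim K_j^{-1/20}$. For large $s$ these windows are disjoint, because $\max\Theta_j'\lesssim K_js^{1/20}$. Since $\sum_jK_j^{-1/20}\lesssim1$, the lemma follows.
\end{proof}

\subsection{Assigning the sweeps to inputs and rollouts}

Call a design \emph{row-bounded} if every row of every $U_t$ has $\ell_1$ norm at most one. Let $O_d$ be the $d\times d$ Hartley matrix, with entries $(\cos+\sin)(2\pi aa'/d)/\sqrt d$. It is orthogonal, and its entries have modulus at most $\sqrt{2/d}$.

\begin{lemma}\label{lem:block}
There is a universal $c_0\in(0,1]$ such that, whenever $m\le N\le c_0\log\tau$, some row-bounded design satisfies $V\lesssim Ne^\theta\theta^{m/N-1}$.
\end{lemma}

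\begin{proof}
The quantity $V$ is additive over block-diagonal designs, so we may assume $\gcd(m,N)=1$. If $m=N=1$, take $U=1$, for which $V=T$. Otherwise put
\[
b=N-m,\qquad s=(\tau\theta)^{1/N}.
\]
We have $\theta\ge1$ and $s\ge e^{1/c_0}$, so Lemma~\ref{lem:sweeps} applies when $c_0$ is small. Also $m\beta\ge\theta/100$. It suffices to achieve $V\lesssim Ns^m/\theta$.

\emph{The design.} For $0\le l\le b$, write $lm=a_lb+j_l$ with $0\le j_l<b$. By coprimality, $j_0,\dots,j_{b-1}$ is a permutation of $0,\dots,b-1$. Index the inputs modulo $m$. Let $\mathcal U$ have the following $N$ columns:
\[
e_a+q_b\,e_{a-1}\quad(a\bmod m),\qquad\qquad \sqrt m\;q_{j_l}e_{a_l}\quad(0\le l<b).
\]
We call these the link columns and the sweep columns. The link columns form the matrix $I+q_bZ$, where $Z$ is a cyclic shift.

Consider $O_m\,\mathcal U\,\mathrm{diag}(O_m^\tr,I_b)$. Row $a$ of $O_mZ$ is a combination of rows $a$ and $-a$ of $O_m$, with a cosine and a sine as coefficients. So each row of $O_mZO_m^\tr$ has $\ell_1$ norm at most two. The entries in sweep column $l$ have modulus at most $\sqrt2|q_{j_l,t}|$ at time $t$. By Lemma~\ref{lem:sweeps}, this design is row-bounded after division by a universal constant. It remains to bound $V(\mathcal U)$, which we do by constructing a right inverse of multiplication by $\mathcal U$.

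\emph{A right inverse on the model space.} Let $\cK_j=\mathcal H_2\ominus\cB_j\mathcal H_2$ and $\cK_{-1}=\{0\}$. These spaces are nested. For $0\le l<b$ and $a_l\le a\le a_{l+1}$, define
\[
j^-=\begin{cases}j_l,&a=a_l,\\-1,&\text{otherwise},\end{cases}\qquad
j^+=\begin{cases}j_{l+1},&a=a_{l+1},\\b,&\text{otherwise}.\end{cases}
\]
The spaces $(\cK_{j^+}\ominus\cK_{j^-})e_a$ form an orthogonal decomposition of $\cK_b^m$. Indeed, for each input we cut the chain $\cK_{-1}\subset\dots\subset\cK_b$ at the indices of the sweeps assigned to that input. Here $a_b=m$ and $j_b=0$, so the last piece is $\cK_0e_0$.

Let $x\in\cK_{j^+}\ominus\cK_{j^-}$, and put $d=a-a_l\le m$. A telescoping sum gives
\begin{equation}\label{eq:telescope}
x\,e_a=\sum_{i=0}^{d-1}(-q_b)^ix\,\big(e_{a-i}+q_be_{a-i-1}\big)+\frac{(-q_b)^dx}{\sqrt m\,q_{j_l}}\,\big(\sqrt m\,q_{j_l}e_{a_l}\big).
\end{equation}
The last coefficient belongs to $\mathcal H_2$, because $\cB_{j_l}$ divides $x$ when $d=0$ and divides $q_b$ in all cases. Thus \eqref{eq:telescope} defines a linear map $R_0:\cK_b^m\to\mathcal H_2^N$ with $\mathcal UR_0=I$.

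We bound its Hilbert--Schmidt norm. Summing over an orthonormal basis of one piece gives $\sum_x|x|^2\le|\cB_{j^+}'|\lesssim s^{j^++1/2}e^{\beta|\omega|}$. On the circle, $|q_b|^2=s^b$ and $|q_{j_l}|^2=\beta s^{j_l+1/2}e^{\beta|\omega|}$. Put $\xi=db+j^+-j_l$. The sweep column and the link columns in \eqref{eq:telescope} therefore contribute at most universal multiples of
\[
\frac{s^{\xi}}{m\beta}\qquad\text{and}\qquad s^{\xi}\,s^{j_l-b+1/2}e^{\pi\beta},
\]
respectively.

For fixed $l$, the integer $\xi=ab+j^+-lm$ is at most $m$, and it takes each value at most twice as $a$ varies. Hence $\sum_as^\xi\lesssim s^m$. The $j_l$ are distinct, so $\sum_ls^{j_l-b+1/2}e^{\pi\beta}\lesssim s^{-1/2}e^{\pi\beta}\le1/\beta$. It follows that
\[
\|R_0\|_{\mathrm{HS}}^2\lesssim\frac{b\,s^m}{m\beta}+\frac{s^m}\beta=\frac{Ns^m}{m\beta}\lesssim\frac{Ns^m}\theta .
\]

\emph{A right inverse on the whole space.} Decompose $x\in\mathcal H_2^m$ orthogonally as $x'+\cB_bx''$, with $x'\in\cK_b^m$. Let $R_1x$ be the vector with coefficients $s^{-b/2}Z^{-1}x''$ on the link columns and zero on the sweep columns. Then $\|R_1\|\le s^{-b/2}$ and
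\[
\mathcal U(R_0x'+R_1x)=x+s^{-b/2}Z^{-1}x'' .
\]
Extend $R_0$ by zero on the complement of $\cK_b^m$. The identity reads $\mathcal U(R_0+R_1)=I+\mathcal E$ with $\|\mathcal E\|\le s^{-b/2}\le1/2$. So $(R_0+R_1)(I+\mathcal E)^{-1}$ is a right inverse of $\mathcal U$. Applying it to the $mT$ orthonormal vectors $z^ke_a$ with $k<T$, we obtain from \eqref{eq:bezout}
\[
V(\mathcal U)\le8\Big(\|R_0\|_{\mathrm{HS}}^2+\frac{mT}{s^b}\Big)\lesssim\frac{Ns^m}\theta .
\]
The last step uses $\tau/s^b=s^m/\theta$.
\end{proof}

\subsection{All values of $m$, $N$ and $T$}

We show that there is always a row-bounded design $U^\circ$ with $V(U^\circ)\lesssim Nf$. Put $\nu=N/m$ and $L=\lfloor c_0\log\tau\rfloor$. Note that $Nf\gtrsim N\theta=m\log\tau$. Columns that are not used below are set to zero.

If $L<8$, then $T$ is bounded, and $U^\circ=[I_m\ \ 0]$ gives $V=mT\lesssim m\log\tau$.

If $L\ge8$ and $\nu>L/4$, give each input its own $\lfloor L/4\rfloor$ columns. Lemma~\ref{lem:block} bounds the contribution of each input by $O(\log\tau)$.

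Now let $L\ge8$ and $\nu\le L/4$, so that $\theta\ge1$. If $N\le L$, apply Lemma~\ref{lem:block} directly. Otherwise put $k=\lfloor L/(2\nu)\rfloor\ge2$. Then $m>2k$, so the inputs can be split into groups with sizes $m'\in[k,2k]$. Give each group its own $N'=\lfloor\nu m'\rfloor$ columns. These numbers sum to at most $N$ and satisfy
\[
\max(m',L/8)\le N'\le L,\qquad 0\le\frac{m'}{N'}-\frac mN\le\frac1{N'} .
\]
Thus $\theta'=(m'/N')\log\tau$ lies between $\theta$ and $\theta+O(1)$, and $\theta^{1/N'}\lesssim1$. By Lemma~\ref{lem:block}, each group contributes $O(N'e^\theta\theta^{m/N-1})$. The sum over the groups is $O(Nf)$.

Finally, set $U=\sqrt{N/2}\,U^\circ O_N$. All its entries lie in $[-1,1]$, and $V(U)=2V(U^\circ)/N\lesssim f$. \qed

\end{document}
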